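# A Short Proof of the Asymptotic Expansion of Weissman-Type High Quantile Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beirlant, Figueiredo, Gomes and Vandewalle expand the relative error of two high quantile estimators in terms of the error of the tail index estimator plugged into them. We derive the expansion directly from the pointwise second order condition for heavy tails, at intermediate levels and for quantiles far beyond the threshold. The tools are bounded convergence, a geometric series and Chebyshev's inequality. In the generality in which it was stated, the expansion needs one more term. We compute this term and show by examples that it cannot always be dropped. For a negative second order parameter, we obtain a necessary and sufficient condition for the original formula. As in the original, the bias corrected estimator is treated in Hall's class, with suitably consistent estimators of the parameters.

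**AMS subject classification:** Primary 62G32, 62E20; Secondary 26A12.

**Keywords and phrases:** Heavy tails, high quantiles, second order regular variation.

## 1 Introduction

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent random variables with distribution function $F$, and put $U(t)=\inf\{x: F(x)\ge 1-1/t\}$ for $t>1$. The right tail of $F$ is heavy, with tail index $\gamma>0$, when $U$ is eventually positive and $U(tx)/U(t)\to x^\gamma$ for every $x>0$. The second order condition, written $U\in\mathcal R_\gamma^\rho$, further requires a number $\rho\le0$ and a function $A(t)\to0$, eventually of constant sign, such that

$$\lim_{t\to\infty}\frac1{A(t)}\left(\frac{U(tx)}{U(t)}-x^\gamma\right)=x^\gamma h(x),\qquad h(x):=\frac{x^\rho-1}{\rho},\tag{1.1}$$

for each $x>0$. If $\rho=0$, read $h(x)=\ln x$.

The quantity to be estimated is $\chi_p=U(1/p)$, with $p=p_n$. Throughout, $k=k_n$ is intermediate ($k\to\infty$ and $k/n\to0$) and

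$$c_n:=\frac{k+1}{(n+1)p}\longrightarrow\infty .$$

Given an estimator $\widehat\gamma$ of $\gamma$, the estimator of Weissman (1978) is

$$\widehat\chi_{p,k}=X_{n-k,n}\,c_n^{\widehat\gamma}.\tag{1.2}$$

Following Matthys *et al.* (2004), Beirlant *et al.* (2008) also study the corrected version

$$\widehat\chi^*_{p,k}=\widehat\chi_{p,k}\exp\left(\widehat\gamma\,\widehat\beta\left(\frac{n+1}{k+1}\right)^{\widehat\rho}\frac{c_n^{\widehat\rho}-1}{\widehat\rho}\right).\tag{1.3}$$

For this estimator they work in Hall's class, under the conditions

$$A(t)=\gamma\beta t^\rho,\quad\beta\ne0,\quad\rho<0,\qquad\widehat\beta\xrightarrow{p}\beta,\qquad(\widehat\rho-\rho)\ln(n/k)=o_p(1).\tag{H}$$

Their main result is Theorem 4.1 (we follow the numbering and the statements of the preprint version). It asserts that, if $U\in\mathcal R_\gamma^\rho$, $\ln c_n=o(\sqrt k)$ and $\widehat\gamma$ is consistent, then

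$$\frac{\sqrt k}{\ln c_n}\left(\frac{\widehat\chi_{p,k}}{\chi_p}-1\right)=\sqrt k\,(\widehat\gamma-\gamma)+O_p(1/\ln c_n)+o_p\big(\sqrt k\,A(n/k)\big),\tag{1.4}$$

and that under (H) the same is true of $\widehat\chi^*_{p,k}$. They write (1.4) as an equality in distribution. We read it as a relation on a single probability space, which implies that version.

The assertion is not true in this generality. It can fail when $\rho=0$, and also when $\widehat\gamma$ converges slowly. We prove an expansion that holds for every $\rho\le0$ and every $\widehat\gamma$, and that consists of (1.4) plus one explicit term. For $\rho<0$ it tells exactly when (1.4) is valid. In particular, (1.4) holds as stated in the situation for which it was designed: $\rho<0$, $\ln c_n=o(\sqrt k)$, $\sqrt k(\widehat\gamma-\gamma)=O_p(1)$ and $\sqrt kA(n/k)\to\lambda\neq0$.

The proof of Beirlant *et al.* takes three things for granted:

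- the asymptotic normality of an intermediate order statistic;
- local uniformity in (1.1), needed to take $x$ random;
- a version of (1.1) that remains valid for $x=c_n\to\infty$.

It then treats (1.3) by the delta method. Caeiro and Prata Gomes (2014, Theorem 3.2) use the same three facts, quoting the last from de Haan and Ferreira (2006, Remark B.3.15); see also Theorem 4.3.8 of that book. Bobbia *et al.* (2019, Corollary 3.6) treat the logarithm of (1.2), with the Hill estimator, by Wasserstein couplings. For censored data, Necir *et al.* (2026) also take logarithms and keep track of the error made in returning to the original scale, but they too use local uniformity.

Our proof needs none of the three facts, nor the delta method, nor the regular variation of $|A|$. We use the *sign* of the limit in (1.1) to show that $U(t)/t^\gamma$ is eventually monotone between points whose ratio is at least 2. Its values at the random threshold and at $1/p$ can then be trapped between values at points $2^jn/k$, where the pointwise condition is enough. Section 2 establishes this property and section 3 deduces the theorem. Section 4, on which the theorem does not depend, applies it to the reduced bias tail index estimators of Beirlant *et al.*

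## 2 A monotonicity property under the second order condition

For large $s$, put $\ell(s)=\ln U(s)-\gamma\ln s$. Let $f=\ell$ if $A$ is eventually positive, and $f=-\ell$ otherwise. The function $f$ is measurable because $U$ is monotone. Since $A(s)\to0$, taking logarithms in (1.1) gives

$$\lim_{s\to\infty}\frac{f(sx)-f(s)}{|A(s)|}=h(x)\qquad\text{for each }x>0.\tag{2.1}$$

The proof below chooses a point outside two small sets. This device comes from the proof of Karamata's uniform convergence theorem by Csiszár and Erdős (1964); see Bingham *et al.* (1987, section 1.2). We apply it to signs only, so that values of $A$ at different points never have to be compared. Part (b) and its dyadic summation are classical (see de Haan and Ferreira, 2006, Appendix B.2).

**Proposition 2.1.** *Let $U\in\mathcal R_\gamma^\rho$.*

*(a) There is $s_0$ such that $f(s)\le f(u)$ whenever $s\ge s_0$ and $u\ge2s$. In particular, $f(u)\to f(\infty):=\sup_{s\ge s_0}f(s)$ as $u\to\infty$.*

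*(b) If $\rho<0$, then $f(\infty)$ is finite and $f(\infty)-f(s)\sim|A(s)/\rho|$ as $s\to\infty$.*

*Proof.* (a) Call $y$ *bad for* $s$ if $(f(y)-f(s))(y-s)<0$. Since $h(x)$ has the sign of $x-1$, for each fixed $x$ the point $sx$ is not bad for $s$ once $s$ is large. By bounded convergence on $1/4\le x\le4$, the points of $[s/4,4s]$ that are bad for $s$ have Lebesgue measure $o(s)$. Choose $s_0$ so that this measure is less than $s/5$ for all $s\ge s_0$.

If $s\ge s_0$ and $2s\le u\le4s$, the interval $(s,u)$ lies in both $[s/4,4s]$ and $[u/4,4u]$, and its length is at least $s\ge s/5+u/5$. It therefore contains a point $y$ that is bad for neither $s$ nor $u$, and $f(s)\le f(y)\le f(u)$. Any larger $u$ is reached from $s$ by steps with ratios in $[2,4]$.

(b) Put $d(s)=f(2s)-f(s)$. By (2.1), $d(s)\sim h(2)|A(s)|$ and $d(2s)/d(s)\to(h(4)-h(2))/h(2)=2^\rho<1$. Comparison with geometric series gives

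$$f(\infty)-f(s)=\sum_{j\ge0}d(2^js)\sim\frac{d(s)}{1-2^\rho}\sim\left|\frac{A(s)}\rho\right|.\qquad\square$$

## 3 High quantile estimation

### 3.1 Asymptotic behavior of the two estimators

We write

$$a_n=|A(n/k)|,\qquad\Delta_n=(\widehat\gamma-\gamma)\ln c_n,\qquad\varphi(z)=e^z-1-z\ \ge0,$$

and we put $b_n=0$ if $\rho<0$ and $b_n=\ell(1/p)-\ell(n/k)$ if $\rho=0$. Events whose probability tends to zero, such as $\{X_{n-k,n}\le0\}$, are disregarded.

**Theorem 3.1.** *Let $U\in\mathcal R_\gamma^\rho$ with $\rho\le0$, let $k$ be intermediate and let $c_n\to\infty$. For any estimator $\widehat\gamma$,*

$$\ln\frac{\widehat\chi_{p,k}}{\chi_p}=\Delta_n-b_n+O_p\big(k^{-1/2}+a_n\big)\tag{3.1}$$

*and*

$$\frac{\sqrt k}{\ln c_n}\left(\frac{\widehat\chi_{p,k}}{\chi_p}-1\right)=\sqrt k\,(\widehat\gamma-\gamma)+O_p(1/\ln c_n)+o_p\big(\sqrt k\,a_n\big)+R_n,\tag{3.2}$$

*where*

$$R_n=\frac{\sqrt k}{\ln c_n}\Big\{\varphi(\Delta_n-b_n)\big(1+o_p(1)\big)-b_n\Big\}.$$

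*In particular, for $\rho<0$, formula (1.4) holds if and only if*

$$\varphi(\Delta_n)=O_p\big(k^{-1/2}\big)+o_p(a_n\ln c_n).\tag{3.3}$$

*If (H) holds and $\widehat\gamma$ is consistent, all these statements are also true of $\widehat\chi^*_{p,k}$.*

*Proof.* We may take $X_{n-k,n}=U(Y)$, where $1/Y$ is the $(k+1)$-th smallest of $n$ independent uniform variables on $(0,1)$. From (1.2) and the definition of $\ell$,

$$\ln\frac{\widehat\chi_{p,k}}{\chi_p}=\Delta_n+\gamma\ln(pc_nY)+\ell(Y)-\ell(1/p).$$

Since $1/Y$ has the Beta$(k+1,n-k)$ law, $1/(pc_nY)$ has mean 1 and variance $\frac{n-k}{(k+1)(n+2)}\le\frac1k$. By Chebyshev's inequality, $\ln(pc_nY)=O_p(k^{-1/2})$.

Put $t=n/k\sim1/(pc_n)$. With probability tending to one, $t/2\le Y\le2t$. Proposition 2.1(a) then places both $f(Y)$ and $f(t)$ between $f(t/4)$ and $f(4t)$, which differ by $O(a_n)$ by (2.1). Hence $\ell(Y)=\ell(t)+O_p(a_n)$, which proves (3.1) for $\rho=0$. If $\rho<0$, then, as $1/p\ge2t$ eventually, Proposition 2.1 also gives

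$$0\le f(1/p)-f(t)\le f(\infty)-f(t)=O(a_n),$$

and (3.1) follows again.

Under (H) we have $\big(\frac{n+1}{k+1}\big)^{\widehat\rho}=t^\rho(1+o_p(1))$, and $|c_n^{\widehat\rho}-1|\le1$ with probability tending to one. For consistent $\widehat\gamma$, the exponent in (1.3) is therefore $O_p(a_n)$, and (3.1) holds for $\widehat\chi^*_{p,k}$ as well.

It remains to exponentiate. Let $Q$ be either estimator divided by $\chi_p$, and put $z=\Delta_n-b_n$ and $\varepsilon_n=k^{-1/2}+a_n\to0$. The inequality $e^z\ge2z$ is the same as $e^z\le2+2\varphi(z)$, so (3.1) yields

$$Q-1=e^z-1+e^zO_p(\varepsilon_n)=z+\varphi(z)\big(1+o_p(1)\big)+O_p(\varepsilon_n).$$

Multiplying by $\sqrt k/\ln c_n$ gives (3.2), because $\ln c_n\to\infty$. Thus (1.4) holds exactly when $R_n=O_p(1/\ln c_n)+o_p(\sqrt k\,a_n)$. For $b_n=0$ this is (3.3). $\square$

**Corollary 3.1.** *In Theorem 3.1, suppose that $\rho<0$, $\ln c_n=o(\sqrt k)$ and $\sqrt k(\widehat\gamma-\gamma)=O_p(1)$.*

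*(a) If $\liminf\sqrt k\,a_n>0$, or if $\ln^2c_n=O(\sqrt k)$, then (1.4) holds.*

*(b) If $\sqrt k\,a_n=O(1)$, the left side of (1.4) equals $\sqrt k(\widehat\gamma-\gamma)+o_p(1)$.*

*Under (H), both statements hold for $\widehat\chi^*_{p,k}$ too.*

*Proof.* Here $\Delta_n=O_p(\ln c_n/\sqrt k)=o_p(1)$. So $\varphi(\Delta_n)=O_p(\Delta_n^2)$ and $R_n=O_p(\ln c_n/\sqrt k)=o_p(1)$. Insert this in (3.2). $\square$

### 3.2 Some comments on the additional term

In the next two examples $p=1/n$, $k=[\sqrt n\,]$ and $\gamma=1$, and all the hypotheses originally attached to (1.4) are met. In both, $a_n\ln c_n$ is bounded, so (1.4) would imply

$$\widehat\chi_{p,k}/\chi_p=1+\Delta_n+o_p(1).\tag{3.4}$$

**Remark 3.1** (Consistency is not enough). Let $U(t)=t+1$, so that $\rho=-1$ and $A(t)=-1/t$. Take $\widehat\gamma=\gamma+1/\ln c_n$. Then $\Delta_n=1$, and (3.1) gives $\widehat\chi_{p,k}/\chi_p\xrightarrow{p}e$, whereas (3.4) gives the limit 2. The same happens for $\widehat\chi^*_{p,k}$ under (H). By (4.2) below, one may equally take for $\widehat\gamma$ the Hill estimator plus $1/\ln c_n$.

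**Remark 3.2** (The case $\rho=0$). Let $U(t)=t\ln t$, so that $\rho=0$ and $A(t)=1/\ln t$. Take $\widehat\gamma=\gamma$. Then $\Delta_n=0$ and $b_n=\ln\ln n-\ln\ln(n/k)\to\ln2$. Now (3.1) gives $\widehat\chi_{p,k}/\chi_p\xrightarrow{p}1/2$, whereas (3.4) gives the limit 1.

The limits are constants, so the examples refute (1.4) as an equality in distribution too. They correspond to two steps of the original proof, which replaces $e^{\Delta_n}-1$ by $\Delta_n$ and uses $c_n^\rho\to0$.

## 4 Plugging in reduced bias tail index estimators

For $\alpha\le0$ and $1\le m<n$, let

$$D_{\alpha,m}=\frac1m\sum_{i=1}^m\left(\frac i{m+1}\right)^{-\alpha}i\,\ln\frac{X_{n-i+1,n}}{X_{n-i,n}},$$

so that $D_{0,k}$ is the estimator of Hill (1975). The two tail index estimators recommended by Beirlant *et al.* have the form

$$\widetilde M=D_{0,k}-\widehat\beta\,(n/k)^{\widehat\rho}\,D_{\widehat\rho,m}.\tag{4.1}$$

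The first, due to Gomes *et al.* (2007), has $m=k$. In the second, $m$ is the integer part of

$$\widehat k_0=\left(\frac{(1-2\widehat\rho)\,n^{-2\widehat\rho}}{-2\widehat\rho\,\widehat\beta^{\,2}}\right)^{1/(1-2\widehat\rho)}.$$

Under (H), $\ln\widehat k_0/\ln n\xrightarrow{p}-2\rho/(1-2\rho)\in(0,1)$. So in both cases $m\to\infty$ and $m/n\to0$ in probability. The limit law of these two estimators is Proposition 3.2 of Beirlant *et al.* We include a proof, along standard lines, so that the application does not rely on that result.

**Proposition 4.1.** *Let $U\in\mathcal R_\gamma^\rho$, let $k$ be intermediate with $\sqrt k\,a_n=O(1)$, and assume (H). Let $m$ be a possibly random level with $m\to\infty$ and $m/n\to0$ in probability. Then $\sqrt k(\widetilde M-\gamma)\xrightarrow{d}\mathrm{Normal}(0,\gamma^2)$.*

*If moreover $c_n\to\infty$ and $\ln c_n=o(\sqrt k)$, the left side of (1.4), with $\widehat\gamma=\widetilde M$, has the same limit law for both $\widehat\chi_{p,k}$ and $\widehat\chi^*_{p,k}$.*

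*Proof.* Write $X_{n-i+1,n}=U(Y_i)$, where $Y_1>\dots>Y_n$ is an ordered sample from the Pareto law $1-1/y$, $y\ge1$. We use the representation of Rényi (1953). It states that the variables $E_i=i\ln(Y_i/Y_{i+1})$, $i<n$, are independent standard exponential, and that $(Y_i/Y_{k+1})_{i\le k}$ is distributed as an ordered Pareto sample of size $k$.

By Proposition 2.1(b), $\ell(s)=\ell(\infty)+(1+o(1))A(s)/\rho$. We saw above that $kY_{k+1}/n\xrightarrow{p}1$. The law of large numbers then gives

$$\begin{aligned}D_{0,k}-\frac\gamma k\sum_{i\le k}E_i&=\frac1k\sum_{i\le k}\big(\ell(Y_i)-\ell(Y_{k+1})\big)\\&=\frac{A(Y_{k+1})}\rho\left\{\frac1k\sum_{i\le k}\Big(\frac{Y_i}{Y_{k+1}}\Big)^\rho-1+o_p(1)\right\}=\frac{A(n/k)}{1-\rho}+o_p(a_n).\end{aligned}\tag{4.2}$$

Next, with $w_i=(i/(m+1))^{-\widehat\rho}$,

$$D_{\widehat\rho,m}=\frac\gamma m\sum_{i\le m}w_i+\frac\gamma m\sum_{i\le m}w_i(E_i-1)+\sum_{i\le m}\frac{iw_i}m\big(\ell(Y_i)-\ell(Y_{i+1})\big).$$

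When $\widehat\rho<0$, both $w_i$ and $iw_i/m$ increase with $i$ and lie in $[0,1]$. The first term is then $\gamma/(1-\widehat\rho)+O(1/m)$. By partial summation, the other two are bounded in absolute value by

$$\frac{2\gamma}m\max_{j\le m}\Big|\sum_{i\le j}(E_i-1)\Big|\qquad\text{and}\qquad2\max_{j\le m}|\ell(Y_1)-\ell(Y_{j+1})|.$$

The first bound is $o_p(1)$ by the strong law of large numbers, which controls all large values of $m$ simultaneously. The second is $o_p(1)$ because $\ell(\infty)$ is finite and $Y_{m+1}\xrightarrow{p}\infty$. Hence $D_{\widehat\rho,m}\xrightarrow{p}\gamma/(1-\rho)$.

By (H), the term subtracted in (4.1) is therefore $A(n/k)/(1-\rho)+o_p(a_n)$. Together with (4.2), this gives

$$\widetilde M=\frac\gamma k\sum_{i\le k}E_i+o_p(a_n).$$

The central limit theorem proves the first assertion, and Corollary 3.1(b) proves the second. $\square$
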